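# The Time Needed to Rightsize Time-Limited Tasks Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rightsizing for time-limited tasks, each task needs $D$ resources during a given interval of a timeline with $T$ timeslots. The tasks must be placed on a cheapest cluster built from $m$ node-types. Without a timeline, the problem on one node-type is vector bin packing, which has a polynomial-time $O(\log D)$-approximation for every fixed $D$. We ask how much running time this guarantee needs once the timeline is added.

For fixed $D$ and $m$, we give a randomized $(\ln D+O(1))$-approximation that takes time $L^{O(\log\log L)}$ on inputs of length $L$. It becomes polynomial if $O(\log T)$ extra nodes of each type are allowed. Under the randomized Exponential Time Hypothesis (ETH), both bounds are optimal for every sufficiently large fixed $D$. For an absolute constant $c>0$, no $L^{o(\log\log L)}$-time algorithm achieves ratio $cD^{1/50}$, even with one node-type and $o(\log T)$ extra nodes. For deterministic algorithms, ordinary ETH suffices.

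## I. Introduction

A cluster costs less when tasks that run at different times can share its nodes. Chakaravarthy et al. [1] model this as the problem TL-Rightsizing. Their algorithm PenaltyMap maps tasks to node-types and then applies first-fit. Up to an additive term for buying one node of each type, it has ratio $O(D\cdot\min(m,T))$.

**The Cost of the Timeline.** Even for one node-type, this ratio is linear in $D$. When all tasks are always active, a ratio logarithmic in $D$ is available in polynomial time for each fixed $D$. Can it be carried over to time-limited tasks?

There are reasons to expect so. If the optimum has many nodes compared with $\log T$, randomized rounding succeeds at all timeslots together. If it has few nodes, dynamic programming can place the large tasks. However, the dynamic program is polynomial only up to about $\log T/\log\log T$ nodes. We show that, under ETH, the narrow range left between the two methods cannot be closed. Instances in this range raise the best polynomial-time ratio from logarithmic to polynomial in $D$.

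**Prior Work.** Three lines of work are relevant.

*Rightsizing without a timeline:* For fixed $D$ and one node-type, Chekuri and Khanna [2] obtained ratio $O(\log D)$, and the asymptotic ratio $\ln D+O(1)$ is achieved in [3], [4]. Patt-Shamir and Rawitz [5] extended the logarithmic guarantee to several node-types. Sandeep [6] proved that an asymptotic ratio below some constant multiple of $\log D$ is NP-hard for large fixed $D$. We know of no stronger earlier lower bound for TL-Rightsizing with fixed $D$ and $m$. The familiar $D^{1-\epsilon}$ hardness of vector bin packing requires $D$ to be part of the input (see [6]).

*Time-limited tasks:* For $D=m=1$, Kar, Khan and Wiese [7] give an asymptotic $(2+\epsilon)$-approximation and rule out an asymptotic approximation scheme. Minimizing the peak load on a fixed number of machines admits approximation schemes [8], [9], and Hwang [10] gives an efficient scheme for any fixed $D$. In rightsizing, by contrast, capacities are strict and the number of nodes is unbounded. Lower bounds polynomial in $D$ are known for online algorithms [11], [12]. They rest on the algorithm's ignorance of the future, whereas our algorithms see the whole input.

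*Running-time lower bounds:* Lokshtanov, Marx and Saurabh [14] developed lower bounds of the form $2^{\Omega(K\log K)}$ for exact problems. We need such a bound together with a large approximation gap. We create the gap with interleaved codes, which were used for parameterized inapproximability in, for example, [15].

**Our Contributions.** Let $L$ be the input length and $\mathrm{cost}(\mathcal B)$ the price of one node of each type.

- For fixed $D\ge2$ and $m$, we give a randomized algorithm with ratio $\ln D+263$ and running time $L^{O(1)}T^{O(\log\log T)}$. A polynomial-time variant has the same guarantee plus an additive $O(\log T)\cdot\mathrm{cost}(\mathcal B)$ (Theorem 5). No assumption on task sizes is needed.
- Under ETH, for every sufficiently large fixed $D$, we rule out ratio $cD^{1/50}$ in time $L^{o(\log\log L)}$. This holds even for $m=1$ and with $o(\log T)$ extra nodes (Theorem 13). Under randomized ETH it also holds for randomized algorithms, so the running time and the additive term above both have the right order.
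- Together with the $O(D)$ guarantee of [1], this shows that under ETH the best polynomial-time ratio for one node-type and large fixed $D$ is $D^{\Theta(1)}$. Without the timeline it is $\Theta(\log D)$.

## II. Problem Definition and Modeling

**Problem Definition [TL-Rightsizing].** There are $n$ tasks and a set $\mathcal B$ of $m$ node-types. A task $u$ has a *span*, which is an interval of $[T]=\{1,\dots,T\}$, and demands $\mathrm{dem}(u,d)\ge0$ for $d\in[D]$. We write $u\sim t$, and call $u$ *active* at $t$, if $t$ lies in its span. A node of type $B$ has a positive price $\mathrm{cost}(B)$ and positive capacities $\mathrm{cap}(B,d)$.

A solution buys nodes and places each task on one node for its entire span. The tasks active on a node must respect its capacities at every timeslot. The minimum total price is $\mathrm{opt}$.

**Conventions.** All numbers are rational. We assume that each task has a nonzero demand and fits on some node-type. As in [1], keeping only the starting timeslots gives $T\le n$. We append idle timeslots if necessary so that $T\ge4$. Define

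$$\mathrm{rel}(u,B,d)=\frac{\mathrm{dem}(u,d)}{\mathrm{cap}(B,d)},\qquad h(u|B)=\max_d\ \mathrm{rel}(u,B,d).$$

Summing the $D$ capacity constraints shows that any set $C$ of tasks that fits on one $B$-type node satisfies

$$\sum_{u\in C,\ u\sim t}h(u|B)\le D\qquad\text{for all }t.\tag{1}$$

**Hypothesis.** ETH implies that 3-colorability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [13]. Randomized ETH implies the same for bounded-error algorithms. We use only these consequences.

## III. Splitting and Rounding Algorithm

The algorithm, SplitRound, sets aside a group of tasks of which only $O(\log T)$ are active at a time. It places the other tasks by sampling from a configuration LP, following the round-and-approx method [3]. Set

$$\delta=\frac1{8D^D},\qquad \kappa=\frac D\delta,\qquad \Lambda=\big\lceil 24\kappa D\ln\big(4m(D+1)T\big)\big\rceil,\qquad \Delta=(mD)^2\Lambda .$$

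**Splitting Phase.** Guess the number $K_B$ of $B$-type nodes in an optimal solution, and discard the types with $K_B=0$.

- A pair $(u,B)$ is *light* if $h(u|B)\le\min(1,K_B/\Lambda)$.
- A task $u$ is *fine* if some type $B$, called its *refuge*, satisfies the stronger bound $h(u|B)\le\min(1,K_B/(mD\Lambda))$.
- All other tasks are *coarse*.

Abandon the guess if more than $\Delta$ coarse tasks are active at some timeslot, or if any step below is infeasible.

**Coarse Phase.** There are two variants.

(a) Place the coarse tasks on a cluster with $\min(K_B,\Delta)$ nodes of each type $B$, using dynamic programming. A state at timeslot $t$ is a feasible placement of the coarse tasks active at $t$. States at consecutive timeslots must agree on their common tasks.

(b) Map each coarse task to any type on which it fits. By interval coloring, place these tasks on at most $\Delta$ nodes of each type, with at most one task per node at any time.

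**Linear Program.** A *$B$-configuration* is a possibly empty set of fine tasks that fits on one $B$-type node, in which every member $u$ has $(u,B)$ light and $h(u|B)>\delta$. The LP has the following nonnegative variables, where $u$ ranges over fine tasks:

- $z(B,C)$ for each $B$-configuration $C$;
- $x(u,B)$ for each light pair with $h(u|B)\le\delta$;
- $y(u,B)$ for each light pair.

Absent variables are read as zero. Write $z(u,B)=\sum_{C\ni u}z(B,C)$. The constraints are

$$\begin{aligned}
\forall u:&\quad \textstyle\sum_B\big(x(u,B)+y(u,B)+z(u,B)\big)=1,\\
\forall B:&\quad \textstyle\sum_C z(B,C)=K_B,\\
\forall (B,t,d):&\quad \textstyle\sum_{u\sim t}x(u,B)\,\mathrm{rel}(u,B,d)\le K_B,\\
\forall (B,t):&\quad \textstyle\sum_{u\sim t}y(u,B)\,h(u|B)\le K_B.
\end{aligned}$$

**Rounding Phase.** Take a feasible LP solution. Put $z_u=\sum_B z(u,B)$ and $\nu_u=1-z_u+z_u/D$, so that $1/D\le\nu_u\le1$. All the following draws are independent.

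1. Each fine task draws a *backup*. The backup is $(B,\text{tiny})$ with probability $x(u,B)/\nu_u$, and $(B,\text{loose})$ with probability $(y(u,B)+z(u,B)/D)/\nu_u$. These probabilities sum to one.
2. For each $B$, draw $\lceil K_B\ln D\rceil$ configurations from the distribution $z(B,\cdot)/K_B$, and buy a node for each. A task that lies in a drawn configuration is *covered* and is placed on one such node.
3. Send each uncovered fine task to its backup. Pack the loose groups by Lemma 1 and the tiny groups by Lemma 2.

The output is the cheapest solution found over all guesses.

**Time Complexity.** There are at most $(n+1)^m$ guesses. The dynamic program has at most $(m\Delta)^\Delta=T^{O(\log\log T)}$ states per timeslot.

By (1), at most $\kappa$ tasks of a configuration are active at once. For each $B$, form a layered graph whose layer $t$ consists of the $B$-configurations with all members active at $t$. A layer has at most $(n+1)^\kappa$ vertices. Join vertices in consecutive layers when they agree on the tasks active at both timeslots. Paths through all the layers correspond exactly to $B$-configurations.

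We may therefore replace $z(B,\cdot)$ by a flow of value $K_B$. Then $z(u,B)$ is the flow through the vertices containing $u$ in the layer where $u$ starts. The resulting LP has polynomial size, and a path decomposition recovers $z$. Thus everything except the dynamic program takes polynomial time.

## IV. SplitRound: Analysis

We begin with two packing lemmas for a single type $B$, writing $h(u)$ for $h(u|B)$. Both packings are computable in polynomial time. The first uses the standard first-fit argument, as in [1].

**Lemma 1.** *If $h(u)\le1$ for all tasks and $\sum_{u\sim t}h(u)\le V$ for all $t$, then $4V+1$ nodes suffice.*

*Proof.* At most $2V$ tasks with $h(u)>1/2$ are active at once, so interval coloring places them on at most $2V$ nodes. Treat the other tasks as having scalar sizes $h(u)$, and apply first-fit in order of starting times. When a task opens a node, every existing node has load above $1/2$ at that task's start. Hence first-fit opens at most $2V+1$ nodes. ∎

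The next proof groups tasks by shape and merges them into blocks, in the spirit of [8]–[10].

**Lemma 2.** *Let $V$ be a positive integer. If $h(u)\le\delta$ for all tasks and $\sum_{u\sim t}\mathrm{rel}(u,B,d)\le V$ for all $t,d$, then $16V$ nodes suffice.*

*Proof.* The *shape* of $u$ is the coordinatewise least $a\in\{1/D,2/D,\dots,1\}^D$ with $\mathrm{rel}(u,B,d)\le h(u)a_d$ for all $d$. Call $h(u)$ the weight of $u$, and let $f_a(t)$ be the total weight of the tasks of shape $a$ active at $t$. Since $h(u)a_d\le\mathrm{rel}(u,B,d)+h(u)/D$ and $\sum_{u\sim t}h(u)\le DV$, we have $\sum_a a_df_a(t)\le2V$.

Split the tasks of each shape into blocks numbered $0,1,2,\dots$ as follows. Write $w_Q(t)$ for the weight of the tasks of $Q$ active at $t$. If $U$ is the set of remaining tasks, the next block is an inclusion-minimal $Q\subseteq U$ satisfying
$$w_Q(t)\ge\min(\delta,w_U(t))\qquad\text{for all }t.$$

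By minimality, the span of each $u\in Q$ contains a timeslot where $w_Q<2\delta$. A member of $Q$ active at $t$ is therefore active at the nearest such timeslot at or before $t$, or at the nearest one at or after $t$. Hence $w_Q(t)\le4\delta$ for all $t$.

If block $j$ has a task active at $t$, every earlier block has weight at least $\delta$ there. So $j\le f_a(t)/\delta$.

Let $M=16V$, and place block $j$ of every shape on node $j\bmod M$. At timeslot $t$, a node has at most $1+f_a(t)/(\delta M)$ active blocks of shape $a$. Its relative load in resource $d$ is at most
$$\sum_a 4\delta a_d\Big(1+\frac{f_a(t)}{\delta M}\Big)\le4\delta D^D+\frac{8V}M=1.\qquad∎$$

**Lemma 3.** *The correct guess is not abandoned.*

*Proof.* Let $B(u)$ be the type that hosts $u$ in the optimal solution. By (1),
$$\sum_{u\sim t}\frac{h(u|B(u))}{K_{B(u)}}\le mD\qquad\text{for all }t.\tag{2}$$
A coarse task contributes more than $1/(mD\Lambda)$ to this sum. So at most $\Delta$ coarse tasks are active at once.

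The dynamic program has a solution. On a type with $K_B\le\Delta$, keep the optimal placement of its coarse tasks. On any other type, use interval coloring.

For the LP, give one unit of $z$ to each optimal node, restricted to the tasks allowed in a configuration. For a fine task with $(u,B(u))$ light and $h(u|B(u))\le\delta$, set $x(u,B(u))=1$. Every remaining fine task has $(u,B(u))$ not light, and we set $y=1$ at its refuge. By (2), at most $mD\Lambda$ of these tasks are active at once. Each contributes at most $K_B/(mD\Lambda)$ at its refuge $B$, so all constraints hold. ∎

We use two concentration bounds. The first is Chernoff's: a sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr[X\ge\lambda]\le2^{-\lambda}$ whenever $\lambda\ge6\,\mathbb EX$.

The second is due to Boucheron, Lugosi and Massart [18]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$-th variable. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then
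$$\Pr[Z\le\mathbb EZ-\lambda]\le\exp\big(-\lambda^2/(2\,\mathbb EZ)\big).\tag{3}$$

**Lemma 4.** *With probability at least $1/2$, the rounding phase buys at most $(\ln D+262)K_B$ nodes of every type $B$.*

*Proof.* A fine task $u$ is uncovered with probability at most $D^{-z_u}$. By convexity, $D^{-z_u}\le\nu_u$.

We track at most $m(D+1)T$ loads, each of which gives every fine task a weight $a_u$:

- In load $(B,t,d)$, put $a_u=\mathrm{rel}(u,B,d)/K_B$ if $u\sim t$ and its backup is $(B,\text{tiny})$.
- In load $(B,t)$, put $a_u=h(u|B)/K_B$ if $u\sim t$ and its backup is $(B,\text{loose})$.

All other weights are zero. Backups use only light pairs, so $a_u\le1/\Lambda$.

Fix a load. The LP constraints and (1) give $\mathbb E\sum_u\nu_ua_u\le2$. By Chernoff's bound, $\sum_u\nu_ua_u\le12$ except with probability $2^{-12\Lambda}$. Fix backups for which this holds. The total weight is then at most $12D$, and the expected uncovered weight is at most $12$.

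Let $Z$ be $\Lambda/\kappa$ times the covered weight, and let $Z_i$ be its value when the $i$-th drawn configuration is omitted. A configuration has at most $\kappa$ tasks active at $t$, so $0\le Z-Z_i\le1$. Each covered task contributes to at most one of these differences, so they sum to at most $Z$.

Apply (3) with $\lambda=\Lambda/\kappa$ and $\mathbb EZ\le12D\Lambda/\kappa$. The uncovered weight exceeds $13$ with probability at most $\exp(-\Lambda/(24\kappa D))$.

Both failure probabilities are at most $1/(4m(D+1)T)$. Hence, with probability at least $1/2$, every load has uncovered weight at most $13$. Lemmas 1 and 2 then apply with $V=13K_B$, and the number of $B$-type nodes is at most
$$\lceil K_B\ln D\rceil+(52K_B+1)+208K_B\le(\ln D+262)K_B.\qquad∎$$

**Theorem 5.** *Fix $D\ge2$ and $m$. With probability at least $1/2$:*

*(a) the first variant of SplitRound returns a solution of cost at most $(\ln D+263)\,\mathrm{opt}$, in time $L^{O(1)}T^{O(\log\log T)}$;*

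*(b) the second variant returns a solution of cost at most $(\ln D+262)\,\mathrm{opt}+O(\log T)\,\mathrm{cost}(\mathcal B)$, in time $L^{O(1)}$.*

*The constants hidden by $O(\cdot)$ depend on $D$ and $m$.*

*Proof.* For the correct guess, $\sum_BK_B\,\mathrm{cost}(B)=\mathrm{opt}$. Lemmas 3 and 4 bound the cost of the fine tasks. The coarse tasks cost at most $\mathrm{opt}$ in variant (a), and at most $\Delta\cdot\mathrm{cost}(\mathcal B)$ in variant (b). ∎

## V. A Matching Lower Bound on the Running Time

We reduce 3-coloring on $N$ vertices to instances of length $2^{O(K)}$, where $K\log K=\Theta(N)$.

The idea is that pairing $K$ tasks with $K$ other tasks on shared nodes records $\Theta(K\log K)$ bits, which is enough to encode a coloring. Later tasks inherit the pairing and submit it to an *audit*. A proper coloring passes every audit at almost all positions. If no proper coloring exists, every pairing fails some audit at all positions. The timeline tries every sequence of audits in a separate timeslot, reusing the same resources each time.

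### A. Codes

Fix an integer $R\ge3$ and set
$$H=\binom R2,\qquad \epsilon=\frac1{H^2},\qquad \tau=\frac{\epsilon^3}{16}.$$
Let $\mathbb F$ be a field whose size $q$ is a power of two with $512/\epsilon^5\le q<1024/\epsilon^5$. In asymptotic statements about $K$ and $N$, these parameters are constants.

For a length $K$, put $k=\lfloor\tau K/\log_2q\rfloor$. We use a linear code $\mathcal C\subseteq\mathbb F^K$ of dimension $k$ in which distinct codewords agree in at most $\tau K$ positions.

The Gilbert–Varshamov construction finds such a code in time $2^{O(K)}$. Let $W$ be the set of words with at least $j=\lceil\tau K\rceil$ zeros. Then
$$|W|\le\binom Kjq^{K-j}\le\Big(\frac e{\tau q}\Big)^jq^K\le2^{-\tau K}q^K.$$
Starting from $\mathcal C=\{0\}$, we can therefore adjoin a vector outside $\mathcal C+W$ as long as the dimension is below $k$. Since $W$ is closed under scaling, no nonzero codeword ever lies in $W$.

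A *word on* $P\subseteq[K]$ is a map $P\to\mathbb F$. For words $w_1,\dots,w_j$ on $P$ and codewords $c_1,\dots,c_j$, the *agreement set* is
$$\{p\in P:\ w_i(p)=c_i(p)\text{ for all }i\}.$$
Let $\mathrm{agr}(w_1,\dots,w_j)$ be its largest size over all tuples of codewords, divided by $K$.

The next three lemmas are versions of known coding arguments, proved here in the form we need. Lemma 6 is a Johnson-type bound, and Lemma 7 follows Ben-Sasson et al. [17]. Testing several words through one linear combination, as in Lemma 8, appears in [16].

**Lemma 6.** *Fix a tuple of words and $\beta\in[\epsilon/4,1]$. Fewer than $2/\beta$ tuples of codewords have agreement sets of size at least $\beta K$.*

*Proof.* Agreement sets of distinct tuples share at most $\tau K$ positions. If there were $\ell=\lceil2/\beta\rceil$ such tuples, the union of their sets would have size at least
$$\Big(\ell\beta-\binom\ell2\tau\Big)K\ge\Big(2-\frac{3\tau}{\beta^2}\Big)K\ge(2-3\epsilon)K>K.\qquad∎$$

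**Lemma 7.** *For words $w_1,\dots,w_j$ on $P$ with $j\ge2$, some $\alpha\in\mathbb F$ satisfies*
$$\mathrm{agr}(w_1+\alpha w_2,w_3,\dots,w_j)\le\max\big(\epsilon/2,\ \mathrm{agr}(w_1,\dots,w_j)\big)+\epsilon^2/16.$$

*Proof.* Let $w^\alpha$ denote the tuple on the left, and let $\gamma=\min_\alpha\mathrm{agr}(w^\alpha)$. We may assume $\gamma>\epsilon/2$. For each $\alpha$, choose a tuple $c^\alpha$ of codewords whose agreement set $S_\alpha$ with $w^\alpha$ has size at least $\gamma K$.

For independent uniform $\alpha_1,\alpha_2,\alpha_3$, convexity gives
$$\mathbb E\,|S_{\alpha_1}\cap S_{\alpha_2}\cap S_{\alpha_3}|\ge\gamma^3K\ge2\tau K.$$
So this intersection has more than $\tau K$ elements with probability at least $\tau$. Since $\Pr[\alpha_1=\alpha_2]=1/q$, we can fix $\alpha_1\ne\alpha_2$ such that this happens for a set $G$ of values of $\alpha_3$ with
$$|G|\ge\tau q-1\ge16/\epsilon^2.$$

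Let $c,c'$ be the tuples of codewords with $c^\alpha=c+\alpha c'$ for $\alpha\in\{\alpha_1,\alpha_2\}$. The tuple $w^\alpha$ is affine in $\alpha$. Hence, for $\alpha\in G$, both $c^\alpha$ and $c+\alpha c'$ agree with $w^\alpha$ on the triple intersection. It follows that $c^\alpha=c+\alpha c'$.

If a position $p$ lies in $S_\alpha$ for two values $\alpha\in G$, then $w^\alpha(p)=c(p)+\alpha c'(p)$ holds identically in $\alpha$. Thus $p$ lies in the agreement set of $(w_1,\dots,w_j)$ with $(c_1,c'_1,c_2,\dots,c_{j-1})$. Every other position lies in at most one of these sets. Therefore
$$|G|\gamma K\le\sum_{\alpha\in G}|S_\alpha|\le|G|\,\mathrm{agr}(w_1,\dots,w_j)K+K.\qquad∎$$

**Lemma 8.** *If words $y_1,\dots,y_g$ on $P$ have $\mathrm{agr}(y_1,\dots,y_g)<\epsilon/4$, then some linear combination $w$ of them has $\mathrm{agr}(w)<\epsilon$.*

*Proof.* Let $V$ be their linear span. Choose $w\in V$ minimizing $\beta=\mathrm{agr}(w)$, and suppose $\beta\ge\epsilon$. Let $S_1,\dots,S_\ell$ be the agreement sets of $w$ that have size at least $\beta K/2$. Each has size at most $\beta K$, and $\ell<4/\epsilon$ by Lemma 6.

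We claim that for each $S=S_i$, some $v_i\in V$ agrees with every codeword on at most $3|S|/4$ positions of $S$.

Suppose not. Then each $v\in V$ has a codeword $c(v)$ that differs from it on fewer than $|S|/4$ positions of $S$. The codeword $c(v+\alpha v')-c(v)-\alpha c(v')$ vanishes on more than $|S|/4>\tau K$ positions, so it is zero. Thus $v\mapsto v(p)-c(v)(p)$ is a linear functional for every $p\in S$.

A nonzero functional is nonzero at a uniformly random $v\in V$ with probability at least $1/2$. Hence fewer than $|S|/2$ of these functionals are nonzero. At the remaining positions, which number more than $\epsilon K/4$, every $y_a$ agrees with $c(y_a)$. This contradicts the hypothesis and proves the claim.

The claim gives $\mathrm{agr}(w,v_1,\dots,v_\ell)\le3\beta/4$. Applying Lemma 7 $\ell$ times produces a single word of $V$ with agreement at most $3\beta/4+\ell\epsilon^2/16<\beta$. This contradicts the choice of $w$. ∎

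### B. Auditing a Coloring

Take a graph with $N$ vertices, where $N$ is large. Put
$$g=\Big\lfloor\frac{\log_2K}{2R\log_2q}\Big\rfloor,$$
and choose the least $K$ with $g\ge2$ and $gk\ge N$. Then $K\log K=\Theta(N)$ and $q^{gR}\le\sqrt K$.

Add isolated vertices if necessary, and divide the vertices into $g$ blocks of size $k$. Fix three elements of $\mathbb F$ as the colors. A pair $(Y,Y')\in\mathbb F^k\times\mathbb F^k$ is *valid for blocks $a<a'$* if it is a proper 3-coloring of the subgraph induced by those two blocks. An array $X=(X_1,\dots,X_g)\in(\mathbb F^k)^g$ is a proper 3-coloring exactly when all its pairs are valid.

Fix a linear bijection $E:\mathbb F^k\to\mathcal C$, and define
$$\widehat X(p)=\big(E(X_1)(p),\dots,E(X_g)(p)\big)\in\mathbb F^g.$$

A *check* is a rule that *fires* on certain pairs $(p,\sigma)\in[K]\times\mathbb F^g$. There are two kinds.

- A *code check* is specified by $\rho\in\mathbb F^g$ and a word $w$ on some set $P$ with $\mathrm{agr}(w)<\epsilon$. It fires if $p\in P$ and $\sum_a\rho_a\sigma_a=w(p)$.
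- A *pair check* is specified by blocks $a<a'$ and a pair $(Y,Y')$ that is invalid for them. It fires if $(\sigma_a,\sigma_{a'})=(E(Y)(p),E(Y')(p))$.

Every check fires exactly when
$$\psi(p)=\varphi(\sigma),\tag{4}$$
for a partial map $\psi:[K]\to\mathbb F^2$ and a map $\varphi:\mathbb F^g\to\mathbb F^2$. For a code check, take the second coordinates to be zero. The range $\mathbb F^2$ has constant size, and this will keep the number of resources constant.

An *audit* is a list of one code check and at most $8/\epsilon$ pair checks. It fires whenever one of its checks does. There are at most $q^g(q+1)^K$ code checks and $g^2q^{2k}$ pair checks, so all audits can be listed in time $2^{O(K)}$.

**Lemma 9.**

*(i) If $X$ is a proper 3-coloring, every audit fires on $(p,\widehat X(p))$ for at most $2\epsilon K$ positions $p$.*

*(ii) If the graph is not 3-colorable, then for every $P\subseteq[K]$ and every $y:P\to\mathbb F^g$, some audit fires on $(p,y(p))$ for all $p\in P$.*

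*Proof.* (i) The word $\sum_a\rho_aE(X_a)$ is a codeword, so the code check fires at fewer than $\epsilon K$ positions. A pair check has $(Y,Y')\ne(X_a,X_{a'})$, so it fires at no more than $\tau K$ positions. The total is at most $(\epsilon+8\tau/\epsilon)K\le2\epsilon K$.

(ii) By Lemma 6, fewer than $8/\epsilon$ arrays $X$ satisfy $\widehat X(p)=y(p)$ on at least $\epsilon K/4$ positions. Each of them contains an invalid pair. The corresponding pair check fires throughout that array's agreement set.

Include these checks and delete those agreement sets from $P$. On the remaining set $P'$, the coordinates $y_1,\dots,y_g$ of $y$ have $\mathrm{agr}(y_1,\dots,y_g)<\epsilon/4$. Lemma 8 gives a word $w=\sum_a\rho_ay_a$ on $P'$ with $\mathrm{agr}(w)<\epsilon$. The code check $(\rho,w)$ fires throughout $P'$. ∎

### C. The Rightsizing Instances

There is one node-type, with unit price and unit capacities. Each task belongs to a *track* $i\in[R]$ and has an *identity* $p\in[K]$.

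**Labelings.** A *labeling* $\lambda$ consists of maps $\lambda_{ij}:[K]\to\mathbb F^g$ for $i<j$. We require that, for each $j$, the vectors $(\lambda_{ij}(p))_{i<j}$ are nondecreasing in $p$ under a fixed total order.

Each such sorted sequence is determined by the multiplicities of at most $q^{gR}\le\sqrt K$ values. So there are at most $(K+1)^{R\sqrt K}=2^{o(K)}$ labelings. We build one instance $I(\lambda)$ for each.

**Timeline and Tasks.** A *plan* assigns an audit to every pair of tracks $i<j$. Form a rooted tree with levels $1,\dots,H$, in which each vertex at a level below $H$ has one child for each plan. A vertex at level $r$ thus has a *history* of $r-1$ plans.

The timeslots are the leaves, from left to right. For every vertex $v$, track $i$ and identity $p$, create a task $(v,i,p)$ whose span is the set of leaves in the subtree of $v$. Any two spans are nested or disjoint. The tasks active at a timeslot are exactly those of one root-to-leaf path.

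**Identity Resources.** Let $\theta=1/(3H)$. For each track $i$ and level $r$, create two resources. On them, task $(v,i,p)$ demands
$$\begin{cases}\big(1-H\theta^{p},\ 1-H\theta^{K+1-p}\big)&\text{if $v$ is at level }r,\\[2pt] \big(\theta^{p},\ \theta^{K+1-p}\big)&\text{if $v$ is at a level greater than }r.\end{cases}$$
This adapts the usual encoding of a conflict by one large and one small demand [11].

**Check Resources.** Create one resource for each choice of tracks $i<j$, levels $r<r'$, index $f\in[1+8/\epsilon]$ and value $\mu\in\mathbb F^2$.

Let $v$ be at level $r'$, and consider the audit that the $r$-th plan in its history assigns to $(i,j)$. If this audit has an $f$-th check, write that check in the form (4). On this resource:

- task $(v,i,p)$ demands $1$ if $\psi(p)=\mu$;
- task $(v,j,p')$ demands $1$ if $\varphi(\lambda_{ij}(p'))=\mu$.

All unspecified demands are zero. The number of resources is
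$$D_R=2RH+H\binom H2(1+8/\epsilon)\,q^2=O(H^{25})=O(R^{50}),$$
where the hidden constants are absolute. It does not depend on the graph. Each instance has length $2^{O(K)}$ and can be built in time $2^{O(K)}$.

**Lemma 10.** *A set of tasks active at a common timeslot fits on one node if and only if both of the following hold.*

*(F1) Its tasks from any one track all have the same identity.*

*(F2) It contains no tasks $(v,i,p)$ and $(v,j,p')$ with $i<j$ such that an audit assigned to $(i,j)$ in the history of $v$ fires on $(p,\lambda_{ij}(p'))$.*

*Proof.* We first show that the identity resources are respected exactly when (F1) holds.

Two distinct tasks of the same track and level each demand at least $2/3$ of a common resource. Next, take two tasks of the same track, with identity $p$ at level $r$ and identity $p'$ at a greater level. If $p'<p$, then $\theta^{p'}\ge3H\theta^p$, and the first resource of level $r$ overflows. If $p'>p$, the second one overflows.

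Conversely, under (F1) a track has at most one task per level. The slack left by its level-$r$ task accommodates all its tasks of greater level. If there is no level-$r$ task, those tasks use at most $H\theta<1$.

Now assume (F1). Only two tasks of the set can use a given check resource, one from track $i$ and one from track $j$. By (4), they both use it for some $\mu$ exactly when the check fires. ∎

### D. The Gap

**Lemma 11.** *If the graph is 3-colorable, some $I(\lambda)$ has a solution with at most $3K$ nodes.*

*Proof.* Let $X$ be a proper coloring. We construct a labeling and permutations $\pi_1,\dots,\pi_R$ of $[K]$ such that
$$\lambda_{ij}(\pi_j(b))=\widehat X(\pi_i(b))\qquad\text{for all }i<j\text{ and }b\in[K].\tag{5}$$
Let $\pi_1$ be the identity. Given $\pi_1,\dots,\pi_{j-1}$, sort the $K$ vectors $(\widehat X(\pi_i(b)))_{i<j}$, breaking ties arbitrarily. The sorted list defines the maps $\lambda_{ij}$ for this $j$, and $\pi_j(b)$ is the rank of the vector belonging to $b$.

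Call $(b,j)$ *flagged at $v$* if, for some $i<j$, an audit assigned to $(i,j)$ in the history of $v$ fires on $(\pi_i(b),\widehat X(\pi_i(b)))$. A history contains fewer than $H^2$ audits. By Lemma 9(i), at most $H^2\cdot2\epsilon K=2K$ pairs are flagged at any vertex. A flagged pair stays flagged at all descendants.

Buy main nodes $1,\dots,K$ and $2K$ spare nodes, and process the tree from the root downward. At each vertex, the pairs flagged at its parent keep their spare nodes. Each newly flagged pair receives a distinct spare node not held by any other pair at that vertex. Place $(v,j,\pi_j(b))$ on the spare node of $(b,j)$ if this pair is flagged at $v$, and on main node $b$ otherwise.

Consider any root-to-leaf path. Along it, a spare node holds tasks of only one track and one identity, so (F1) and (F2) hold. Main node $b$ satisfies (F1) by construction. By (5), a violation of (F2) would involve a task $(v,j,\pi_j(b))$ with $(b,j)$ flagged at $v$. Such a task is on a spare node. Lemma 10 now gives feasibility. ∎

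**Lemma 12.** *If the graph is not 3-colorable, every solution of every $I(\lambda)$ uses at least $RK/2$ nodes.*

*Proof.* Fix a solution. We walk from the root to a leaf.

At a non-leaf vertex $v$, consider each pair $i<j$. Define $y(p)=\lambda_{ij}(p')$ whenever $(v,i,p)$ shares a node with $(v,j,p')$. By (F1), $p'$ is unique, so $y$ is a partial map on $[K]$. Lemma 9(ii) supplies an audit that fires on every $(p,y(p))$. These audits, one for each pair of tracks, form a plan. Move to the corresponding child.

At the leaf we reach, $HRK$ tasks are active. Consider the active tasks on any one node. We claim that two tracks $i<j$ occur together there on at most one level.

Suppose they occur together on levels $r<r'$. By (F1), they have the same identities $p,p'$ on both levels. The audit chosen for $(i,j)$ when we left level $r$ fires on $(p,\lambda_{ij}(p'))$. The two level-$r'$ tasks then violate (F2), which proves the claim.

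Let $n_r$ be the number of active level-$r$ tasks on the node. They belong to distinct tracks, so the claim gives $\sum_r\binom{n_r}2\le\binom R2=H$. Therefore
$$\sum_{r=1}^Hn_r\le\sum_{r=1}^H\Big(1+\binom{n_r}2\Big)\le2H.$$
At least $HRK/(2H)=RK/2$ nodes are needed. ∎

**Theorem 13.** *There are absolute constants $c>0$ and $D_0$ such that the following holds under ETH. For every fixed $D\ge D_0$, no deterministic algorithm with running time $L^{o(\log\log L)}$ always returns a solution of cost at most*
$$cD^{1/50}\cdot\mathrm{opt}+o(\log T).$$
*This holds even with a single node-type of unit price and with spans that are pairwise nested or disjoint. Under randomized ETH, it also holds for randomized algorithms that meet the bound with probability at least $1/2$.*

*Proof.* Take the largest $R\ge3$ with $D_R\le D$, and pad the instances with unused resources. Since $D_R=O(R^{50})$, we can choose $c$ and $D_0$ so that $cD^{1/50}\le R/12$.

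Suppose such an algorithm exists. Given a graph, run the algorithm on every $I(\lambda)$. Accept if some run returns a feasible solution with fewer than $RK/2$ nodes.

By Lemma 12, we never accept a graph that is not 3-colorable. If the graph is 3-colorable, consider the instance given by Lemma 11. As $T=2^{O(K)}$, the algorithm returns at most
$$(R/12)\cdot3K+o(K)<RK/2$$
nodes once $N$ is large. So we accept, with probability at least $1/2$ in the randomized case.

There are $2^{o(K)}$ instances, each of length $2^{O(K)}$. The total time is $2^{O(K)}+2^{o(K\log K)}=2^{o(N)}$, which contradicts the hypothesis. ∎

## VI. Conclusions

For fixed numbers of resources and node-types, TL-Rightsizing has a randomized $(\ln D+O(1))$-approximation in time $L^{O(\log\log L)}$. Under randomized ETH and for large fixed $D$, any algorithm running in time $L^{o(\log\log L)}$ must lose a power of $D$. By Theorem 5(a), this hardness cannot be turned into NP-hardness unless NP has randomized $L^{O(\log\log L)}$-time algorithms. The constants in both results are large, and we make no claim about practical performance.

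Two questions remain. The first is the exponent of $D$ in the best polynomial-time ratio for one node-type, which under ETH lies between $1/50$ and $1$. The second is whether the hardness persists when every demand is at most half a node's capacity, since our reduction uses larger demands.

## References

[1] V. T. Chakaravarthy, P. V. Seshadri, P. Aggarwal, A. R. Choudhury, A. P. Kumar, Y. Sabharwal and A. Singhee. Rightsizing clusters for time-limited tasks. arXiv:2112.11597, 2021.

[2] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 2004.

[3] N. Bansal, A. Caprara and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM J. Comput.*, 2009.

[4] N. Bansal, M. Eliáš and A. Khan. Improved approximation for vector bin packing. *SODA*, 2016.

[5] B. Patt-Shamir and D. Rawitz. Vector bin packing with multiple-choice. *Discrete Appl. Math.*, 2012.

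[6] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854, 2021.

[7] D. Kar, A. Khan and A. Wiese. Approximation algorithms for Round-UFP and Round-SAP. arXiv:2202.03492, 2022.

[8] Y. Azar, O. Regev, J. Sgall and G. J. Woeginger. Off-line temporary tasks assignment. *Theoret. Comput. Sci.*, 2002.

[9] A. Armon, Y. Azar, L. Epstein and O. Regev. Temporary tasks assignment resolved. *Algorithmica*, 2003.

[10] J. Hwang. An EPTAS for vector scheduling with time intervals. arXiv:2609.33493, 2026.

[11] Y. Azar, I. R. Cohen, S. Kamara and B. Shepherd. Tight bounds for online vector bin packing. *STOC*, 2013.

[12] G. Gutowski and P. Mikos. Lower bounds for on-line interval coloring with vector and cardinality constraints. arXiv:1608.03078, 2016.

[13] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.

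[14] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 2018.

[15] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu. Parameterized inapproximability hypothesis under ETH. arXiv:2311.16587, 2023.

[16] S. Ames, C. Hazay, Y. Ishai and M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. *CCS*, 2017.

[17] E. Ben-Sasson, L. Goldberg, S. Kopparty and S. Saraf. DEEP-FRI: Sampling outside the box improves soundness. *ITCS*, 2020.

[18] S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.
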